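# Samples versus Loss Evaluations in Distributionally Robust Optimization: Sharp Rates and Particle Kernel Mirror Prox

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven distributionally robust optimization (DRO) certifies the risk of a loss that may be chosen after seeing the data. Wasserstein ambiguity sets do so at the rate $n^{-1/d}$. Kernel ambiguity sets reach $n^{-1/2}$ on smooth losses, but their solvers optimize over the whole domain. We determine the best certificate that any method can obtain from $n$ samples and $Q\ge n$ black-box loss evaluations on a cube of fixed dimension $d$. Suppose the certificate must be valid for every distribution and every loss of smoothness $s$. Up to logarithmic factors, its optimal excess on losses of smoothness $t\ge s$ is $n^{-1/2}+n^{-t/d}+(nQ)^{-s/d}$ over all distributions. Over bounded densities the last term becomes $(n^2Q)^{-s/d}$, and we find the rate for every intermediate dimension of the data. For Lipschitz losses and the Gaussian kernel, the optimal last term is attained, up to logarithms, by kernel mirror prox on $Q$ random particles, with a radius enlarged according to the collisions in the sample. The $n^2Q$ lower bound has dimension-free constants and applies to every ambiguity set with distribution-free coverage.

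## 1 INTRODUCTION

A central use of optimization over probability measures is to certify learned models. From a sample $X=(X_1,\dots,X_n)$ of an unknown distribution $P$, one builds an ambiguity set $\mathcal A(X)$ that contains $P$ with high probability, and solves

$$\inf_{\theta\in\Theta}\ \sup_{\mu\in\mathcal A(X)}\ \mathbb E_\mu\, l(\theta;x).\tag{1}$$

The optimal value bounds the risk of the selected model, although the same data were used to select it.

The two standard choices of $\mathcal A$ behave very differently. A Wasserstein ball gives a convex program for losses concave in $x$, but needs a radius of order $n^{-1/d}$ when $d\ge3$ (Mohajerin Esfahani and Kuhn, 2018). A ball in the maximum mean discrepancy (MMD) needs only the radius $n^{-1/2}$ (Staib and Jegelka, 2019; Zhu et al., 2021). For such balls, Dvurechensky and Zhu (2024) analyze kernel mirror prox (KMP) without any convexity in $x$. Their analysis counts exact updates of a density on the whole domain, and leaves the implementation of these updates by particles open. Implementations with finitely many points do not certify the constraint on the rest of the domain (Dellaporta et al., 2026).

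This raises a question about all ambiguity sets at once: *how good can a certificate be if it uses $n$ samples and evaluates the loss at $Q$ points?* For Lipschitz losses, the Wasserstein approach pays $n^{-1/d}$, and discretizing kernel DRO on a grid pays $Q^{-1/d}$. We show that neither is optimal on smooth instances, because the two resources multiply. Our contributions are as follows.

1. For fixed $d$ and $Q\ge n$, we find the minimax excess of valid certificates up to logarithmic factors (Theorem 3.1). Take Lipschitz validity, sufficiently smooth losses and only $Q=n$ evaluations. Then the term $n^{-1/d}$ improves to $n^{-2/d}$ for every distribution, and to $n^{-3/d}$ for bounded densities, until the floor $n^{-1/2}$ is reached.
2. We prove the $n^2Q$ lower bound with constants independent of $d$, for each fixed loss and each bounded density (Theorem 3.2). No ambiguity set with distribution-free coverage avoids it, even on smooth strongly concave losses (Corollary 3.3). Under a standard complexity hypothesis, the exponents persist for explicitly described losses (Proposition 3.4).
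3. For losses that are convex and smooth in $\theta$ and Lipschitz in $x$, we give a particle KMP algorithm with a certificate for the population risk (Theorem 5.2). For a single loss in the Gaussian RKHS, its trade-off between $n$ and $Q$ is optimal up to logarithms.

## 2 PRELIMINARIES

**Notation.** Let $\Omega=[0,1]^d$ carry the norm $|x|^2=d^{-1}\sum_i x_i^2$, so that its diameter is $1$. We write $\mu(l)=\int l\,d\mu$, and $\hat P$ for the empirical measure of the i.i.d. sample $X$. The kernel is $k(x,y)=e^{-|x-y|^2/2}$. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H$, with norm $\|\cdot\|_{\mathcal H}$. Proofs are in the appendix.

For $s>0$ and $r=\lceil s\rceil$, let $[l]_s$ be the least nonnegative number such that

$$\sum_{i=0}^r(-1)^i\binom ri\, l(x+iy)\le [l]_s\,|y|^s\qquad\text{whenever } x,\ x+ry\in\Omega .\tag{2}$$

Let $\mathcal L_s$ consist of the Borel functions with $\|l\|_\infty\le1$ and $[l]_s\le1$. Thus $\mathcal L_1$ is the Lipschitz class. Since (2) is one-sided, $\mathcal L_2$ contains every concave Borel function bounded by $1$.

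Let $\mathcal C^t$ be the Hölder unit ball of order $t$, in which derivatives of order $\lceil t\rceil-1$ are Hölder with exponent $t-\lceil t\rceil+1$. For $t\ge s$ there is $C_0=C_0(d,s,t)$ such that $[\pm g]_s\le C_0$ for all $g\in\mathcal C^t$.

### 2.1 Risk Certificates

A *query* at $x$ returns $l(x)$. It may also return any other information determined by $l$ in an arbitrarily small neighborhood of $x$, such as derivatives. Our lower bounds allow all of this information. Our certificates use only values.

**Definition 2.1.** An *$(n,Q)$-certificate* is a measurable randomized procedure that receives $X$, makes at most $Q$ adaptive queries to $l$, and returns a number $U(X,l)$. It is *valid on a class $\mathcal L$* if

$$\Pr\{U(X,l_X)\ge P(l_X)\}\ge 9/10$$

for every distribution $P$ on $\Omega$ and every measurable data-dependent choice $X\mapsto l_X\in\mathcal L$.

**DRO gives valid certificates.** Suppose $\mathcal A(X)$ contains $P$ with probability $0.95$ for every $P$. Suppose a solver computes $\sup_{\mathcal A(X)}\mu(l)$ within $\varepsilon$, with probability $0.95$ on each input. Its output plus $\varepsilon$ is then a valid certificate.

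**Kernel DRO.** With probability $1-\delta$,

$$\operatorname{MMD}(P,\hat P)\le\rho:=\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt n\tag{3}$$

(Tolstikhin et al., 2017). On this event, the worst case of $l\in\mathcal H$ over the MMD ball exceeds $P(l)$ by at most $2\rho\|l\|_{\mathcal H}$ (see Zeng and Lam, 2022). So kernel DRO is valid for all losses and accurate on smooth ones. We study the cost of having both properties.

### 2.2 Earlier Work

**Restricted losses.** Radii of order $n^{-1/2}$ suffice when validity is required only for a class of low complexity (Gao, 2023; Fang et al., 2026). We keep the much stronger validity that coverage of $P$ provides.

**Collisions.** A sample of size $n$ cannot distinguish a continuous distribution from the uniform distribution on $Cn^2$ of its draws. This idea gives lower bounds in distribution-free regression (Lee and Barber, 2021) and testable learning (Rubinfeld and Vasilyan, 2023; Gollakota et al., 2023). Lee and Barber also use repeated observations for inference below the $n^2$ threshold. Estimating $\sum_i p_i^2$ by collisions is due to Goldreich and Ron (2011). These are the closest statistical precedents. They do not study a budget of loss evaluations.

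**Sampled constraints.** Hidden bumps give the rate $Q^{-s/d}$ for global optimization, where randomization does not help (Novak, 1988). Randomly sampled constraints control the volume of the violated set (Calafiore and Campi, 2005). The usual conversion of that volume into an objective error costs $Q^{-1/d}$ for Lipschitz constraints (Mohajerin Esfahani et al., 2015). We instead use the data to bound the mass that $P$ can place on the violated set. To our knowledge, the resulting rates and their optimality are new.

## 3 THE TRADE-OFF BETWEEN SAMPLES AND LOSS EVALUATIONS

For $\alpha\in[0,d]$, let $\mathcal P_\alpha$ contain the distributions that give mass at most $4^da^\alpha$ to every axis-parallel cube of side $a\le1$. The class $\mathcal P_0$ contains all distributions, and $\mathcal P_d$ consists of the densities bounded by $4^d$. Define

$$\mathcal E_\alpha(n,Q)=\inf_U\ \sup_{P\in\mathcal P_\alpha}\ \sup_{l_X\in\mathcal C^t\cap\mathcal L_s}\ \mathbb E\big(U(X,l_X)-P(l_X)\big)_+ .$$

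The infimum is over $(n,Q)$-certificates valid on $\mathcal L_s$. The classes $\mathcal P_\alpha$ and $\mathcal C^t$ only specify where accuracy is measured. Validity may not rely on them. Put

$$h_1=(nQ)^{-1/d},\qquad h_2=Q^{-1/(d-\alpha)},\qquad h_3=(n^2Q)^{-1/d},$$

with $h_2=0$ if $\alpha=d$. Let $h(n,Q)$ be the median of these three numbers.

**Theorem 3.1** (Optimal trade-off). *Let $0<s\le t$, $\alpha\in[0,d]$ and $Q\ge n\ge1$, and set*

$$R=n^{-1/2}+n^{-t/d}+h(n,Q)^s .$$

*There are $c,C>0$, depending only on $d,s,t,\alpha$, such that*

$$cR\ \le\ \mathcal E_\alpha(n,Q)\ \le\ C\log^C(2Q)\,R .$$

*One certificate attains the upper bound for all $\alpha$. The lower bound $c\,h(n,Q)^s$ already holds for the fixed loss $l=0$.*

The three regimes are as follows.

| Dimension of the data | Last term of $R$ |
|---|---|
| $\alpha/d\le \log n/\log(nQ)$, including $\alpha=0$ | $(nQ)^{-s/d}$ |
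| intermediate | $Q^{-s/(d-\alpha)}$ |
| $\alpha/d\ge \log n^2/\log(n^2Q)$, including $\alpha=d$ | $(n^2Q)^{-s/d}$ |

For example, take $s=1$, $t\ge \max\{1,d/2\}$ and a bounded density. Up to logarithms, accuracy $\varepsilon$ is attainable exactly when

$$n\gtrsim\varepsilon^{-2}\qquad\text{and}\qquad n^2Q\gtrsim\varepsilon^{-d}.$$

In this regime, doubling the sample is worth quadrupling the number of evaluations.

**Remark** (Randomization is necessary). The queries of a deterministic certificate on $l=0$ are functions of $X$. Partition $\Omega$ into about $2Q$ cubes and place a bump in each unqueried cube. Validity for this loss forces an excess $cQ^{-s/d}$ at $l=0$ under uniform data, however large $n$ is.

The next bound has no hidden dependence on the dimension.

**Theorem 3.2** (Dimension-free constants). *Let $l_0$ be bounded and Borel, let $\beta>0$, and let $P_0$ have a density bounded by $b$. Suppose an $(n,Q)$-certificate, with $n,Q\ge1$, is valid on*

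$$\{l_0+\beta\varphi:\ \varphi\in C^\infty,\ \|\varphi\|_\infty\le1,\ [\pm\varphi]_s\le1\}.$$

*Then for $X\sim P_0^n$, with probability at least $4/5$,*

$$U(X,l_0)\ge P_0(l_0)+c_s\,\beta\,(b\,n^2Q)^{-s/d}-\frac{\sup l_0-\inf l_0}{n},$$

*where $c_s>0$ depends only on $s$.*

**Corollary 3.3** (Every ambiguity set). *Let $P_0$ be uniform and let $l_0=k(x_c,\cdot)$, where $x_c$ is the center of $\Omega$. Let $\mathcal A(X)\neq\emptyset$ contain $P$ with probability $0.95$ for every $P$. Assume that*

$$\sup_{\mathcal A(X)}\mu(l_0)\le P_0(l_0)+\varepsilon$$

*with probability at least $1/2$ under $P_0$. Suppose a $Q$-query solver computes the worst-case risk within $\varepsilon$, with probability $0.95$, for all smooth losses whose second derivatives in unit directions lie in $[-3/2,-1/8]$. Then, for an absolute constant $c>0$,*

$$n^2Q\ge\Big(\frac{c}{\varepsilon+1/n}\Big)^{d/2}.$$

The MMD ball (3) with $\delta=0.05$ meets the hypothesis with $n=\lceil48/\varepsilon^2\rceil$. Solving it therefore takes exponentially many queries in $d$ at a small fixed accuracy. This is consistent with the analysis of KMP, since that analysis does not charge for the measure step.

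Finally, we allow the certificate to read a description of the loss. The descriptions we use consist of a Boolean formula in conjunctive normal form and a random-access table. Evaluating the loss takes one table lookup and one evaluation of the formula.

**Proposition 3.4** (Explicit losses). *Fix $d$ and $s$. Suppose a certificate reads such descriptions, runs in time $T$, and is valid on $\mathcal L_s$. Suppose that under uniform data its expected excess is at most $\varepsilon$ on every, possibly data-dependent, description of the zero loss. Then satisfiability of formulas with $v$ variables can be decided with bounded error whenever $2^v\le c\,\varepsilon^{-d/s}/n^2$. The time is $T+n$ times a polynomial in the formula size and $\log(nT/\varepsilon)$.*

Hence an algorithm with $n=\varepsilon^{-a}$ and $T=\varepsilon^{-b}$, where $a\le b$ and $2a+b<d/s$, would refute the randomized strong exponential time hypothesis.

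## 4 A COLLISION-BASED AMBIGUITY SET

Random queries cannot exclude a large loss on a set of volume $1/Q$. A smooth loss, however, can exceed its typical values by $a^s$ only on sets that fill a fixed fraction of a cube of side $a$. There are few such cubes, and the sample limits how much mass a few cubes can carry. We now make this precise.

Fix $\delta\in(0,1/3)$ and set

$$J=\max\{1,\lceil d^{-1}\log_2(n^2Q)\rceil\},\qquad \Lambda=\lceil\log(2^{Jd+2}/\delta)\rceil .$$

Let $\mathcal D_j$ be the partition of $\Omega$ into dyadic cubes of side $2^{-j}$. Let $S_j$ count the unordered pairs of sample points that share a cube of $\mathcal D_j$. Define $\mathcal B(X)$ as the set of distributions $\mu$ such that, for all $0\le j\le J$,

$$\mu(I)\le2\hat P(I)+\frac{8\Lambda}{n}\quad(I\in\mathcal D_j),\qquad\sum_{I\in\mathcal D_j}\mu(I)^2\le\frac{10^4\Lambda^2(1+S_j)}{n^2}.\tag{4}$$

**Lemma 4.1** (Coverage). *For every $P$, we have $\Pr\{P\in\mathcal B(X)\}\ge1-\delta$.*

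We draw queries from an average of histograms:

$$\pi=\frac1{J+1}\sum_{j=0}^J\pi_j,\qquad \pi_j=\sum_{I\in\mathcal D_j}\hat P(I)\operatorname{Unif}(I).\tag{5}$$

Note that $\pi_0$ is Lebesgue measure. For $\nu>0$, put $w=(J+1)r^{d+1}\nu$ and

$$m_j=\min\Big\{1,\ \ 2w+\frac{8\Lambda w2^{jd}}n,\ \ \frac{100\Lambda\sqrt{w2^{jd}(1+S_j)}}n\Big\},$$

$$\kappa(\nu)=2^{-Js}+\sum_{j=1}^J2^{-(j-1)s}m_j .$$

The penalty $\kappa(\nu)$ can be computed from the sample alone. The next lemma turns a bound that holds at most points of $\pi$ into a bound for every distribution in $\mathcal B(X)$.

**Lemma 4.2** (Transfer). *Let $w<1$. Let $u$ be bounded and Borel with $[u]_s<\infty$, and suppose $\pi(|u|>\eta)\le\nu$ for some $\eta\ge0$. Then*

$$\sup_{\mu\in\mathcal B(X)}\mu(u)\le(2^r-1)\eta+[u]_s\,\kappa(\nu).$$

*If $s\le1$, it suffices that $\pi(u>\eta)\le\nu$, and $\eta$ may have either sign.*

**Lemma 4.3** (Size of the penalty). *If $Q\ge n$, $1/Q\le\nu\le1$ and $P\in\mathcal P_\alpha$, then*

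$$\mathbb E\,\kappa(\nu)\le C\log^C(2Q/\delta)\,\big(\nu^{1/2}+h(n,1/\nu)^s\big),$$

*where $C$ depends only on $d$ and $s$.*

The certificate of Theorem 3.1 fits a smooth function $g$ to the loss and bounds $P(g)$ by uniform convergence. It then applies Lemma 4.2 to $l-g$.

## 5 DRO GUARANTEES USING PARTICLE KERNEL MIRROR PROX

We now take $s=1$ and optimize the decision together with its certificate.

**Assumption 5.1.** The set $\Theta\subset\mathbb R^p$ is compact and convex, with diameter $D$. The loss $l(\theta;x)$ is $1$-Lipschitz in $x$. It is convex and differentiable in $\theta$, with a gradient that is bounded by $L_0$ and $L_0$-Lipschitz.

Let $\mathcal H_n=\{f\in\mathcal H:\|f\|_{\mathcal H}\le n\}$. Consider the class

$$\{l(\theta;\cdot)-f:\ \theta\in\Theta,\ f\in\mathcal H_n\}.$$

Let $V\ge1$ bound the logarithm of its covering number in the supremum norm at precision $1/n$. By the entropy bound for the Gaussian RKHS (van der Vaart and van Zanten, 2009, Lemma 4.5), we may take

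$$V=p\log(1+4nDL_0)+C_d\log^{d+1}(2n).$$

Set $\nu=(V+\log(1/\delta))/Q$, $\kappa=\kappa(\nu)$ and $L=2L_0+1+\rho+\kappa$, with $\rho$ from (3). Given particles $z_1,\dots,z_Q$, define

$$F(\theta,f,\omega,g)=\hat P(f)+(\rho+\kappa)\langle g,f\rangle_{\mathcal H}+\sum_{i=1}^Q\omega_i\big(l(\theta;z_i)-f(z_i)\big).\tag{6}$$

We minimize over $\Theta\times\mathcal H_n$. We maximize over $\omega$ in the simplex and $g$ in the unit ball of $\mathcal H$. This is the saddle-point problem of Dvurechensky and Zhu (2024), restricted to the particles and with a larger radius. The associated certificate is

$$U(\theta,f)=\hat P(f)+(\rho+\kappa)\|f\|_{\mathcal H}+\max_i\big(l(\theta;z_i)-f(z_i)\big)+\kappa+\frac2n .$$

> **Algorithm 1: Particle Kernel Mirror Prox**
>
> 1. Count the collisions $S_j$ and compute $\kappa$.
> 2. Draw $z_1,\dots,z_Q$ independently from $\pi$.
> 3. Run $N$ mirror prox iterations on (6) with step size $1/(2L)$. Use Euclidean steps in $\theta,f,g$ and entropic steps in $\omega$. Start from any $\theta_0\in\Theta$, from $f=g=0$, and from uniform weights.
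> 4. Return the averages $\bar\theta,\bar f$ of the intermediate iterates, and $U(\bar\theta,\bar f)$.

All function iterates lie in the span of the kernel sections at the data and the particles. Each iteration is therefore a finite-dimensional computation, with $2Q$ evaluations of $l$ and $\nabla_\theta l$.

**Theorem 5.2.** *Let Assumption 5.1 hold and let $(J+1)\nu<1$. For every $P$, with probability at least $1-3\delta$, the following hold simultaneously for all $\theta\in\Theta$ and $f\in\mathcal H_n$. First,*

$$P(l(\theta;\cdot))\le U(\theta,f).$$

*Second,*

$$\begin{aligned}U(\bar\theta,\bar f)\le{}&P(l(\theta;\cdot))+2\|l(\theta;\cdot)-f\|_\infty+(2\rho+\kappa)(1+\|f\|_{\mathcal H})+\frac2n\\&+\frac LN\big(D^2+\|f\|_{\mathcal H}^2+2\log Q+1\big).\end{aligned}$$

*The same holds if the family of losses is chosen using $X$, before the particles are drawn.*

Suppose that $d$ and the constants of Assumption 5.1 are fixed, that $Q\ge n$, and that the loss of an optimal decision has bounded RKHS norm. For $P\in\mathcal P_\alpha$, Lemma 4.3 and Markov's inequality show that, at fixed confidence, the certificate exceeds the optimal risk by

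$$\widetilde O\big(n^{-1/2}+h(n,Q)+N^{-1}\big).$$

When $\Theta$ is a single point, the loss is queried only $Q$ times in total. With $\delta=1/30$, Algorithm 1 is then an $(n,Q)$-certificate valid on $\mathcal L_1$. By Theorem 3.1, the term $h(n,Q)$ cannot be improved beyond logarithmic factors.

## 6 DISCUSSION

The dimension dependence of Wasserstein DRO and the cost of the measure step in kernel DRO are two ends of one trade-off. Between these ends, data and random evaluations together achieve more than either does alone. Kernel mirror prox attains the optimal exchange rate once its particles and its radius are chosen appropriately.

The results have several limits.

- The constants in the upper bounds depend on $d$.
- The lower bounds concern certificates that remain valid when the data are reused. A loss chosen independently of the sample can be certified by Hoeffding's inequality.
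- Algorithm 1 certifies the population risk. It does not certify the entire MMD ball, which Corollary 3.3 shows to be expensive.
- Training uses $O(NQ)$ evaluations, and we do not claim that the factor $N$ is necessary.

## References

- G. Calafiore and M. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.*, 2005.
- C. Dellaporta, A. Barp and F.-X. Briol. MMD-DRO bridges distributional and contamination robustness. arXiv:2612.06064, 2026.
- P. Dvurechensky and J.-J. Zhu. Analysis of kernel mirror prox for measure optimization. *AISTATS*, 2024.
- L. Fang, J. Cheng, G. Hanasusanto and Y. Wang. Distributionally robust optimization via targeted integral probability metrics for general data processes. arXiv:2607.05731, 2026.
- R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. *Oper. Res.*, 2023.
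- O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. *Studies in Complexity and Cryptography*, 2011.
- A. Gollakota, A. Klivans and P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*, 2023.
- Y. Lee and R. F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*, 2021.
- P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.*, 2018.
- P. Mohajerin Esfahani, T. Sutter and J. Lygeros. Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Trans. Automat. Control*, 2015.
- A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.
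- E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis.* Springer, 1988.
- R. Rubinfeld and A. Vasilyan. Testing distributional assumptions of learning algorithms. *STOC*, 2023.
- M. Staib and S. Jegelka. Distributionally robust optimization and generalization in kernel methods. *NeurIPS*, 2019.
- I. Tolstikhin, B. Sriperumbudur and K. Muandet. Minimax estimation of kernel mean embeddings. *JMLR*, 2017.
- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.
- A. van der Vaart and J. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.*, 2009.
- Y. Zeng and H. Lam. Generalization bounds with minimal dependency on hypothesis class via distributionally robust optimization. *NeurIPS*, 2022.
- J.-J. Zhu, W. Jitkrittum, M. Diehl and B. Schölkopf. Kernel distributionally robust optimization. *AISTATS*, 2021.

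## A ANALYSIS OF THE AMBIGUITY SET IN SECTION 4

### A.1 Proof of Lemma 4.1

A cube with $P(I)\le8\Lambda/n$ satisfies the first constraint in (4). For any other cube, the Chernoff bound gives

$$\Pr\{\hat P(I)<P(I)/2\}\le e^{-nP(I)/8}\le e^{-\Lambda}.$$

For the second constraint, fix $j$ and put $q=\sum_{I\in\mathcal D_j}P(I)^2\le1$. The constraint is automatic if $n<100\Lambda$. Otherwise, form $\Lambda$ disjoint groups of $n'=\lfloor n/\Lambda\rfloor\ge n/(2\Lambda)$ observations.

Let $W$ be the fraction of pairs in one group that share a cube. Then $\mathbb EW=q$. Since $\sum_IP(I)^3\le q^{3/2}$, the variance formula for U-statistics gives

$$\operatorname{Var}W\le\frac{2(n'-2)q^{3/2}+q}{\binom{n'}2}\le\frac{4q^{3/2}}{n'}+\frac{4q}{n'^2}.$$

If $n'\sqrt q\ge50$, Chebyshev's inequality yields

$$\Pr\{W<q/2\}\le\frac{16}{50}+\frac{16}{2500}<\frac1e .$$

So with probability at least $1-e^{-\Lambda}$, some group has $W\ge q/2$, and then $S_j\ge n'^2q/8$. If instead $n'\sqrt q<50$, then $q<2500/n'^2$. In both cases $q\le2500(1+S_j)/n'^2$, which implies the constraint.

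There are at most $2^{Jd+1}$ cubes and at most $2^{Jd+1}$ levels. A union bound finishes the proof. ∎

### A.2 Proof of Lemma 4.2

Let $E=\{|u|>\eta\}$ and $\eta'=(2^r-1)\eta$. Call $I\in\mathcal D_j$ *bad* if some $x\in I$ satisfies

$$u(x)>\eta'+[u]_s2^{-js}.$$

Fix such $I$ and $x$. For $z\in I$, put $y=(z-x)/r$. Since $|y|\le2^{-j}$, inequality (2) gives

$$u(x)\le[u]_s2^{-js}+\sum_{i=1}^r\binom ri|u(x+iy)|.$$

Hence at least one of the points $x+\frac ir(z-x)$, for $1\le i\le r$, lies in $E\cap I$. Some index $i$ works for at least a $1/r$ fraction of the points $z\in I$. The corresponding homothety multiplies volumes by at least $r^{-d}$. Therefore

$$\operatorname{vol}(E\cap I)\ge r^{-d-1}\operatorname{vol}(I).\tag{7}$$

If $r=1$, we may take $E=\{u>\eta\}$ with any real $\eta$. Indeed, $u(z)\ge u(x)-[u]_s2^{-js}>\eta$ on all of $I$, so (7) still holds.

Let $B_j$ be the union of the bad cubes of level $j$. By (5), $\pi_0(E)$ and $\pi_j(E)$ are at most $(J+1)\nu$. With (7), this gives

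$$\operatorname{vol}(B_j)\le w,\qquad\hat P(B_j)\le w.$$

In particular, $B_j$ consists of at most $w2^{jd}$ cubes, and $B_0=\emptyset$ because $w<1$.

Let $\mu\in\mathcal B(X)$. Summing the first constraint in (4) over these cubes gives the second entry in the minimum defining $m_j$. Cauchy–Schwarz and the second constraint give the third entry. Thus $\mu(B_j)\le m_j$.

If $x\notin B_J$, then $u(x)\le\eta'+[u]_s2^{-Js}$. Otherwise, let $j\ge1$ be the first level with $x\in B_j$. Since $x\notin B_{j-1}$, we have $u(x)\le\eta'+[u]_s2^{-(j-1)s}$. Consequently,

$$u\le\eta'+[u]_s\Big(2^{-Js}+\sum_{j=1}^J2^{-(j-1)s}\mathbf 1_{B_j}\Big).$$

Integrating against $\mu$ proves the claim. ∎

### A.3 Proof of Lemma 4.3

In this proof, $h_1,h_2,h_3$ are evaluated at $(n,1/\nu)$. The symbol $\lesssim$ hides a factor $C\log^C(2Q/\delta)$.

Put $a=2^{-j}$. For $P\in\mathcal P_\alpha$,

$$\mathbb ES_j\le n^2\max_{I\in\mathcal D_j}P(I)\le4^dn^2a^\alpha .$$

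Jensen's inequality gives

$$\mathbb Em_j\lesssim\min\Big\{1,\ \ \nu+(h_1/a)^d,\ \ (h_3/a)^{d/2}+\sqrt{\nu a^{\alpha-d}}\Big\}.$$

For $0<a\le1$ and $b,\gamma>0$, we have

$$a^s\min\{1,(b/a)^\gamma\}\le b^s+b^\gamma .$$

This is clear if $a\le b$. If $a>b$, the left side is at most $b^\gamma$ when $s\ge\gamma$, and at most $b^s$ when $s<\gamma$.

Apply this inequality with $(b,\gamma)$ equal to $(h_1,d)$, $(h_3,d/2)$ and $(h_2,(d-\alpha)/2)$. In each case $b^\gamma\le\nu^{1/2}$. When $\alpha=d$, the last case is not needed, because the corresponding term equals $\nu^{1/2}$. We obtain

$$a^s\,\mathbb Em_j\lesssim\nu^{1/2}+\min\{h_1^s,\ h_2^s+h_3^s\}.$$

Since $h_3\le h_1$, the minimum is at most $2h(n,1/\nu)^s$. Also $2^{-J}\le h_3\le h(n,1/\nu)$. Summing over the $J\lesssim1$ levels completes the proof. ∎

## B PROOFS OF THE UPPER BOUNDS

We use the following fact. If $u$ is fixed and $z_1,\dots,z_q$ are drawn independently from $\pi$, then for $0<\nu<1$,

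$$\Pr\Big\{\pi\big(u>\max_iu(z_i)\big)>\nu\Big\}\le e^{-q\nu}.\tag{8}$$

To see this, let $a=\inf\{b:\pi(u>b)\le\nu\}$. Then $\pi(u>a)\le\nu\le\pi(u\ge a)$. The event in (8) therefore requires every $u(z_i)$ to be less than $a$, which has probability at most $(1-\nu)^q$.

### B.1 Upper Bound in Theorem 3.1

If $Q$ is below a constant depending on $d,s,t$, return $U=1$. This suffices because $n\le Q$.

Otherwise, let $\delta=1/30$, $q=\lfloor Q/2\rfloor$ and $\nu=\log(30)/q$. Since $J=O(\log Q)$, we may assume $w<1$. The certificate has three steps.

*Fit.* Query $l$ on a finest regular grid with at most $q$ points. From a fixed finite $Q^{-t/d}$-net of $\mathcal C^t$ in the supremum norm, contained in $\mathcal C^t$, choose a function $g$ that minimizes the largest error on the grid. If $l\in\mathcal C^t$, this error is at most $Q^{-t/d}$. Piecewise polynomial interpolation of $l-g$ then gives

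$$\|l-g\|_\infty\le CQ^{-t/d}.\tag{9}$$

*Test.* Draw $z_1,\dots,z_q$ from $\pi$, and put $\eta=\max_i|l(z_i)-g(z_i)|$.

*Report.* Let $Z=\sup_{g'\in\mathcal C^t}|\hat P(g')-P(g')|$. The metric entropy of $\mathcal C^t$ at precision $\epsilon$ is $O(\epsilon^{-d/t})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Dudley's entropy bound therefore gives, uniformly in $P$,

$$\mathbb EZ\le\rho_t:=C\big(n^{-t/d}+n^{-1/2}\log(2n)\big).$$

Return

$$U=\hat P(g)+30\rho_t+2^r\eta+(1+C_0)\kappa(\nu).$$

*Validity.* Let $l=l_X\in\mathcal L_s$. Given $X$, the function $u=l-g$ is fixed, and $[u]_s\le1+C_0$. Each of the following events has probability at least $29/30$:

- $P\in\mathcal B(X)$, by Lemma 4.1;
- $Z\le30\rho_t$, by Markov's inequality;
- $\pi(|u|>\eta)\le\nu$, by (8) applied to $|u|$.

On their intersection, Lemma 4.2 gives $P(l)=P(g)+P(u)\le U$.

*Accuracy.* If $l\in\mathcal C^t$, then (9) gives

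$$U-P(l)\le Z+30\rho_t+CQ^{-t/d}+(1+C_0)\kappa(\nu).$$

Take expectations, apply Lemma 4.3, and use $Q\ge n$. The procedure does not depend on $\alpha$. ∎

### B.2 Proof of Theorem 5.2

Condition on $X$, and apply (8) to each member of the $1/n$-net. With probability at least $1-\delta$, every function $u=l(\theta;\cdot)-f$ in the class then satisfies

$$\pi\Big(u>\max_iu(z_i)+\frac2n\Big)\le\nu.$$

Intersect this event with (3) and with $P\in\mathcal B(X)$. The total probability is at least $1-3\delta$.

Since $\|k(x,\cdot)-k(y,\cdot)\|_{\mathcal H}\le|x-y|$, we have $[u]_1\le1+\|f\|_{\mathcal H}$. The one-sided form of Lemma 4.2 gives

$$P(u)\le\max_iu(z_i)+\frac2n+(1+\|f\|_{\mathcal H})\kappa .$$

Adding $P(f)\le\hat P(f)+\rho\|f\|_{\mathcal H}$ proves the first claim.

The function $F$ is convex in $(\theta,f)$ and linear in $(\omega,g)$. Equip the product space with the norm whose square is

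$$\|\theta\|_2^2+\|f\|_{\mathcal H}^2+\|\omega\|_1^2+\|g\|_{\mathcal H}^2 .$$

The mirror map of Algorithm 1 is $1$-strongly convex in this norm. The nonzero block Lipschitz constants of the gradient of $F$ are:

- $L_0$ for $(\theta,\theta)$ and $(\theta,\omega)$;
- $1$ for $(f,\omega)$;
- $\rho+\kappa$ for $(f,g)$.

These form a symmetric matrix with row sums at most $L$, so the gradient is $L$-Lipschitz.

The mirror prox guarantee (Nemirovski, 2004) bounds the gap against any comparator by its Bregman distance from the starting point, divided by $N$ times the step size. The relative entropy of $\omega$ with respect to uniform weights is at most $\log Q$. Hence

$$F(\bar\theta,\bar f,\omega,g)-F(\theta,f,\bar\omega,\bar g)\le\frac LN\big(D^2+\|f\|_{\mathcal H}^2+2\log Q+1\big).$$

Since $U(\theta,f)=\max_{\omega,g}F(\theta,f,\omega,g)+\kappa+2/n$, the same quantity bounds $U(\bar\theta,\bar f)-U(\theta,f)$.

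Finally, (3) gives

$$\hat P(f)\le P(l(\theta;\cdot))+\|l(\theta;\cdot)-f\|_\infty+\rho\|f\|_{\mathcal H}.$$

The maximum over the particles is at most $\|l(\theta;\cdot)-f\|_\infty$. Substituting both bounds into $U(\theta,f)$ proves the second claim. ∎

## C PROOFS OF THE LOWER BOUNDS

### C.1 Proof of Theorem 3.2

*Bumps.* Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/2,\infty)$. Put $\psi(x)=\chi(|x|^2)$. Along a line with unit direction, $\psi$ has the form $\tau\mapsto\chi(a+(\tau-\tau_0)^2)$ with $a\ge0$. Its $r$-th derivative is therefore bounded by a constant $C_r$ independent of $d$.

Let $\Psi$ be a sum of functions $\psi((\cdot-y_i)/h)$ whose centers are at least $2h$ apart, with $h\le1$. The supports are disjoint. So the $r$-th differences of $\Psi$ with step $y$ are bounded in absolute value by

$$\min\{2^r,\ C_r(|y|/h)^r\}\le C'_r(|y|/h)^s .$$

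Thus $\varphi=a_sh^s\Psi$ is an admissible perturbation, for some $a_s\in(0,1]$ depending only on $s$.

*A hidden distribution.* Set

$$m=100n^2,\qquad h=\tfrac1{10}(10^4\,b\,n^2Q)^{-1/d}.$$

A ball of radius $2h$ has volume at most $(2\pi e)^{d/2}(2h)^d\le(10h)^d$. Its $P_0$-mass is therefore at most $1/(100mQ)$.

Draw $Y_1,\dots,Y_m$ from $P_0$, and let $P_Y$ be their empirical measure. Generate $X$ by choosing $n$ of their indices independently and uniformly. Call $Y_i$ *active* if it was not chosen and is at distance at least $2h$ from every other $Y_j$. Define

$$l=l_0+\beta a_sh^s\sum_{i\text{ active}}\psi\big((\cdot-Y_i)/h\big).$$

Given $Y$, the sample is i.i.d. from $P_Y$, and $l$ is an admissible data-dependent loss. We exclude four events.

1. By validity, $U(X,l)<P_Y(l)$ has probability at most $0.1$.
2. Run the certificate on $l_0$ with the same random bits. Given $X$ and the chosen indices, its queries are independent of the unchosen $Y_i$. The probability that some query is within distance $h$ of one of them is at most $0.01$. If there is no such query, then $U(X,l_0)=U(X,l)$.
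3. The expected fraction of inactive points is at most $n/m+0.01\le0.02$. So this fraction exceeds $1/2$ with probability at most $0.04$.
4. By Chebyshev's inequality, $P_Y(l_0)<P_0(l_0)-(\sup l_0-\inf l_0)/n$ has probability at most $1/400$.

Outside these events,

$$U(X,l_0)\ge P_0(l_0)+\tfrac12\beta a_sh^s-\frac{\sup l_0-\inf l_0}{n}.$$

Conditional on the chosen indices being distinct, $X$ has law $P_0^n$. Hence the law of $X$ is within total variation $n^2/(2m)=0.005$ of $P_0^n$. The five error probabilities sum to less than $1/5$. Take $c_s=a_s10^{-5s}/2$. ∎

### C.2 Proof of Corollary 3.3

On $\Omega$ we have $|x-x_c|\le1/2$. The second derivatives of $l_0$ in unit directions therefore lie in $[-1,-\frac34e^{-1/8}]$. For $s=2$ and $\beta=1/2$, every loss in Theorem 3.2 has second derivatives in $[-3/2,-1/8]$.

The solver's output plus $\varepsilon$ is thus valid on that class. With probability at least $0.45$ under $P_0$, its value on $l_0$ is at most $P_0(l_0)+3\varepsilon$. This event intersects the event of Theorem 3.2, so

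$$\tfrac12c_2(n^2Q)^{-2/d}\le3\varepsilon+1/n .\qquad∎$$

### C.3 Lower Bound in Theorem 3.1

Since $h(n,Q)=\max\{h_3,\min\{h_1,h_2\}\}$, it suffices to prove four separate bounds.

**The term $h_3^s$.** Apply Theorem 3.2 with $l_0=0$, $\beta=1$ and $P_0$ uniform.

**The term $n^{-1/2}$.** Let $l(x)=c_1x_1$, with $c_1$ small enough that $l\in\mathcal C^t\cap\mathcal L_s$. Let $P_0$ be uniform, and let $P_1$ have density $1+(x_1-\frac12)/\sqrt n$. Their $\chi^2$-divergence is $1/(12n)$, so the total variation distance between $P_0^n$ and $P_1^n$ is below $0.15$. Validity under $P_1$ then forces

$$U\ge P_1(l)=P_0(l)+\frac{c_1}{12\sqrt n}$$

with probability at least $0.75$ under $P_0$.

**A grid construction.** The two remaining bounds use the same family of distributions. Divide $\Omega$ into $m=K^d\ge2n$ equal blocks. Divide each block into $M^d$ cells of side $h=1/(KM)$. The *core* of a cell is the concentric cube of side $h/2$.

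In each cell $I$, place a rescaled copy $\phi_I$ of a fixed smooth function. This function takes values in $[0,1]$, equals $1$ on the core, and has compact support in the interior of the cell. For a small $c_1=c_1(d,s,t)$, every sum over distinct cells satisfies

$$c_1h^s\sum\phi_I\in\mathcal L_s,\qquad c_1h^t\sum\phi_I\in\mathcal C^t\cap\mathcal L_s .$$

Choose one cell $\sigma_i$ in each block, independently and uniformly. Let $P_\sigma$ spread mass $1/m$ uniformly over the core of each $\sigma_i$, and draw $X\sim P_\sigma^n$. At least half of the blocks contain no sample point. We call them *empty*. Given $X$, the cells $\sigma_i$ of the empty blocks are still independent and uniform.

We claim that $P_\sigma\in\mathcal P_\alpha$ whenever $mh^\alpha\ge1$. A cube of side $a\ge1/K$ meets at most $(3aK)^d$ blocks, so it has mass at most $(3a)^d$. A smaller cube meets at most $2^d$ blocks, so its mass is at most

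$$\frac{2^d}m\min\{1,(2a/h)^d\}\le\frac{2^d}m(2a/h)^\alpha\le4^da^\alpha .$$

This proves the claim.

**The term $\min\{h_1,h_2\}^s$.** We may assume $\alpha<d$. Take

$$M=\lceil(10Q)^{1/d}\rceil,\qquad K=\big\lceil\max\{(2n)^{1/d},\ M^{\alpha/(d-\alpha)}\}\big\rceil .$$

Then $mh^\alpha=K^{d-\alpha}M^{-\alpha}\ge1$, and $h\ge c\min\{h_1,h_2\}$. The loss

$$l=c_1h^s\sum_{i\text{ empty}}\phi_{\sigma_i}$$

has $P_\sigma(l)\ge c_1h^s/2$.

Run the certificate on the zero loss. Given $X$ and the random bits, each query meets the support of $l$ with probability at most $M^{-d}$. So with probability at least $0.9$, the runs on $0$ and on $l$ coincide. Validity gives $U(X,0)\ge c_1h^s/2$ with probability at least $0.8$, averaged over $\sigma$. For some fixed $\sigma$, the expected excess at $l=0$ is therefore at least $0.4\,c_1h^s$.

**The term $n^{-t/d}$.** Take $M=2$ and $K=\lceil(2n)^{1/d}\rceil$. Then $P_\sigma$ has density at most $4^d$, so it belongs to every $\mathcal P_\alpha$. Let $\sigma_i'$ follow $\sigma_i$ in a fixed cyclic order of the cells of block $i$. Put

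$$l=c_1h^t\sum_{i\text{ empty}}\phi_{\sigma_i},\qquad l'=c_1h^t\sum_{i\text{ empty}}\phi_{\sigma'_i}.$$

After averaging over $\sigma$, the pairs $(X,l)$ and $(X,l')$ have the same law. Validity for $l$ therefore gives $U(X,l')\ge c_1h^t/2$ with probability at least $0.9$. But $P_\sigma(l')=0$. So for some $\sigma$, the expected excess on the data-dependent loss $l'$ is at least $cn^{-t/d}$. ∎

### C.4 Proof of Proposition 3.4

Add dummy variables so that $d$ divides $v$. Use the grid of Section C.3 with $M=2^{v/d}$, and let $K$ be the least power of two with $K^d\ge100n^2$. Index the cells of each block by $\{0,1\}^v$.

A description consists of a formula $\Phi$ and a table with entries $\tau_i\in\{0,1\}^v\cup\{\emptyset\}$. It describes the loss

$$l=c_1h^s\sum_{i:\,\tau_i\ne\emptyset}\ \ \sum_{y\text{ satisfies }\Phi}\phi_{(i,\,y\oplus\tau_i)}\ \in\ \mathcal L_s .$$

Given $\Phi$, draw $X$ uniformly. Set $\tau_i=\emptyset$ on the nonempty blocks, and let the other entries be independent and uniform. Table entries and bits of the sample are generated only when needed. Run the certificate, and accept if

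$$U\ge\vartheta:=c_12^{-d-1}h^s .$$

The assumption on $v$, with $c$ small enough, ensures that $\vartheta\ge10\varepsilon$.

If $\Phi$ is unsatisfiable, then $l=0$. By Markov's inequality, we accept with probability at most $0.1$.

If $y$ satisfies $\Phi$, consider a second experiment. Choose the cells $\sigma_i$ uniformly, let $P$ be uniform on their union, and draw $X\sim P^n$. Set $\tau_i=\sigma_i\oplus y$ on the empty blocks, and $\tau_i=\emptyset$ on the others. Then $P(l)\ge\vartheta$, so validity gives $U\ge\vartheta$ with probability at least $0.9$.

In both experiments, the sample points fall in distinct blocks with the same probability, which is at least $0.995$. Conditional on this event, the two laws of $(X,\tau)$ agree. The reduction therefore accepts with probability at least $0.89$. ∎
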